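# A monotone Armijo line search that leads steepest descent to a global minimizer of a generic function

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonmonotone line searches are often recommended on the ground that a method which only goes downhill is trapped by local minimizers. We show that, for generic functions, no uphill step is needed to find the global minimum. We construct a randomized choice of step sizes for the steepest descent method in which every step satisfies the monotone Armijo condition. It uses only gradients at the iterates and function values on the search ray. Let $f$ be a $C^3$ function with a bounded level set whose stationary points satisfy an explicit, open and dense nondegeneracy condition. From every nonstationary point of that level set, the iterates converge almost surely to a global minimizer. The expected error decreases R-linearly. The factor per cycle of at most $2n+2$ iterations is bounded in terms of explicit escape probabilities, which at local minimizers are those of random search. The step sizes are unbounded, which is necessary, and the results assume exact arithmetic.

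**Keywords** Unconstrained optimization · Armijo line search · Steepest descent · Global minimizer · Convergence

**Mathematics Subject Classifications (2020)** 90C26 · 90C30 · 65K05

## 1 Introduction

Let $f:R^n\to R$, $n\ge2$, be a smooth function with gradient $g$, and consider the problem

$$\min f(x),\quad x\in R^n. \tag{1}$$

The steepest descent method for (1) is

$$x_{k+1}=x_k-\alpha_kg_k,\quad k=0,1,2,\dots, \tag{2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. We write $f_k=f(x_k)$, and $f^*$ denotes the *global* minimum value. The step size is usually required to pass one of the following tests, with $\sigma\in(0,\frac12)$.

(a) **Armijo [1].**
$$f(x_k-\alpha g_k)\le f_k-\sigma\alpha\|g_k\|^2. \tag{3}$$

(b) **Nonmonotone Armijo [7].** The value $f_k$ in (3) is replaced by the largest of the last $M+1$ function values.

(c) **Modified nonmonotone Armijo [20].** In addition, $\sigma$ is replaced by $\sigma(1-\frac12\alpha\mu L_k)$, where $\mu\in[0,2)$ and $L_k$ estimates the Lipschitz constant of $g$. Backtracking starts from $1/L_k$.

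A step that passes (a) passes (b) and (c) for all $M$ and $\mu$.

Shi and Wang [20] motivate (c) by the hope that longer, nonmonotone steps will carry the iterates past local minimizers to a global one. Numerical evidence of this kind for another nonmonotone rule is given in [6]. For nonconvex functions, however, the theorems in these papers concern stationarity. Lee et al. [17] proved that short constant steps avoid strict saddle points from almost every starting point. This does not distinguish local from global minimizers. Kong and Tao [14] showed that large steps can escape small wells of functions with a special multiscale structure.

The general methods known to us that converge to a global minimizer all leave the gradient ray. Some add noise to the iterate [5, 11]. Others sample trial points or subspaces [8, 21], or combine such samples with local descent [15, 16]. Two questions remain. Can the choice of the single number $\alpha_k$ in (2) guarantee a global minimizer? If so, is nonmonotonicity needed?

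In this paper we show that, for generic $f$ with a bounded level set, the answers are yes and no. Under assumptions (H1) and (H2) below we prove the following for a randomized rule that always satisfies (3).

- The iterates converge almost surely to a global minimizer from *every* nonstationary point of the level set, however close it is to a wrong local minimizer (Theorem 3.1).
- The expected value of $f_k-f^*$ tends to zero R-linearly. The factor is bounded by explicit escape probabilities, and the bound coming from each local minimizer is exact (Theorems 4.1 and 4.2).

In contrast, no choice of $M$ gives such a guarantee when the step sizes are bounded, as they are in the theory of [20] (Proposition 5.1).

The idea is that near a nondegenerate local minimizer the iterate hardly moves, but the *direction* of its gradient can be controlled. If all eigencomponents of the gradient are present, then $n$ descent steps turn it to a prescribed direction. One very long trial step then tests a distant point. The main difficulty is that some eigencomponents may be extremely small or zero. They are restored because two gradient steps do not commute.

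Our sweep of reciprocal Ritz values, taken from short to long, comes from Fletcher's limited memory steepest descent method [4]. Random step sizes were used in [19]. Parameters of linear iterations were treated as controls in [9, 13], and commutators are a standard tool of nonlinear controllability [12]. The outer logic is that of monotone basin hopping [16]. To our knowledge it has not been shown before that such a search can be carried out within (2) and (3).

Section 2 describes the line search. Section 3 proves convergence to a global minimizer, and Section 4 gives the rate. Section 5 shows what step sizes cannot do.

## 2 Monotone Armijo line search

Fix a number $\bar f$ and put $\Omega=\{x: f(x)\le\bar f\}$. We assume

- (H1) $f$ is three times continuously differentiable, and $\Omega$ is nonempty and bounded.
- (H2) At each stationary point $z\in\Omega$, the Hessian has $n$ distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_n$. If $z$ is not a global minimizer, the corresponding orthonormal eigenvectors satisfy
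$$D^3f(z)[e_i,e_i,e_j]\ne0\quad\text{for all } i\ne j. \tag{4}$$

The set $Z$ of stationary points in $\Omega$ is then finite. Let $Z'$ consist of those that are not global minimizers.

*Remark 2.1* Assumption (H2) holds on an open dense set in the strong $C^3$ topology. Indeed, Morse functions are open and dense [10, Chapter 6], and their stationary points are isolated. Near each one we can add a small cut-off polynomial with only quadratic and cubic terms. This separates the eigenvalues and enforces (4) without creating stationary points. The conditions persist under small perturbations, because nondegenerate stationary points and simple eigenpairs vary continuously.

Below, $x$ is the current iterate. To *try* $\alpha$ means to replace $x$ by $x-\alpha g(x)$ if $\alpha>0$ and (3) holds, and to leave $x$ unchanged otherwise. Each move counts as one iteration of (2). All random draws are independent.

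**Algorithm (G)** Choose $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, and a nonstationary $x_0\in\Omega$. Choose a distribution for a length $\ell$ with a bounded positive density on $(0,\infty)$. Put $b=1/(3n)$.

*Step 1.* Set $y_0=x$ and $R=\|g(x)\|$. For $l=0,\dots,n$, draw $\omega_l$ uniformly from $[0,1]$. Let $a_l$ be the largest number in $\{\rho^{\omega_l},\rho^{\omega_l+1},\dots\}$ that satisfies (3) at $y_l$, and set $y_{l+1}=y_l-a_lg(y_l)$. Finally set $x=y_{n+1}$.

*Step 2.* Let $\Gamma$ and $Y$ be the $n\times n$ matrices with columns
$$g(y_l)\quad\text{and}\quad \frac{g(y_l)-g(y_{l+1})}{a_l},\qquad l=0,\dots,n-1.$$
Let $s_1\ge\dots\ge s_n$ be the singular values of $\Gamma$, and put $s_{n+1}=0$. Let $m$ be the first index with $s_{m+1}\le R^{3b}s_m$. Let $U$ and $V$ contain the first $m$ left and right singular vectors, and put $\Sigma=\mathrm{diag}(s_1,\dots,s_m)$. The orthonormal eigenpairs $(\theta,w)$ of the symmetric part of $U^TYV\Sigma^{-1}$ define the *Ritz pairs* $(\theta,v)$, with $v=Uw$.

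*Step 3.* Draw $u$ uniformly from the unit sphere. Go through the Ritz pairs with $\theta>0$ in decreasing order of $\theta$. For each pair, put $\gamma=v^Tg(x)$, and let $\pi$ be the product of $1-\theta/\theta'$ over the positive Ritz values $\theta'$ still to come. If $|\gamma|\ge R^{1+b}$ and $\pi\neq0$, draw $\xi$ uniformly from $[0,1]$ and try
$$\alpha=\frac1\theta\left(1+\frac{R^{1+2b}\,v^Tu}{\pi\gamma}+R\xi\right). \tag{5}$$

*Step 4.* Draw $\ell$ and try $\alpha=\ell/\|g(x)\|$. Go to Step 1.

One pass through Steps 1–4 is a *cycle*. It contains between $n+1$ and $2n+2$ iterations. We write $x^{(t)}$ for the iterate at the start of cycle $t=0,1,\dots$, and put $\Delta_t=f(x^{(t)})-f^*$.

*Remark 2.2* The Ritz values are a multisecant version of the Barzilai–Borwein estimate of $L_k$ in [20, (70)]. The term $R\xi$ in (5) serves only to avoid landing exactly on a stationary point.

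**Lemma 2.1** *Assume (H1) and (H2). With probability one no iterate is stationary. There is $a_*>0$ such that $a_*\le a_l\le1$ in every cycle. Given the start of a cycle, $(a_0,\dots,a_n)$ has a density bounded by a constant independent of that start.*

*Proof* All iterates lie in $\Omega$. Given the past, each candidate step size has a distribution without atoms. Since $Z$ is finite, the first claim follows.

Let $L$ be a Lipschitz constant of $g$ on a ball containing all points $x-\alpha g(x)$ with $x\in\Omega$ and $0\le\alpha\le1$. Every $\alpha\le\min\{1,2(1-\sigma)/L\}$ satisfies (3). We can therefore take $a_*=\rho\min\{1,2(1-\sigma)/L\}$.

For a Borel set $E\subset[a_*,1]$, the conditional probability that $a_l\in E$ is at most
$$\sum_{i\ge0}P(\rho^{\omega_l+i}\in E)=\int_E\frac{da}{a\ln(1/\rho)}\le\frac{|E|}{a_*\ln(1/\rho)}.$$
Multiplying the bounds on the conditional densities proves the last claim. □

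In particular, the number of function evaluations per cycle is bounded. Also, the first step of a cycle lowers $f$ by at least $\sigma a_*R^2$.

## 3 Global convergence

We state the main theorem first.

**Theorem 3.1** *Assume (H1) and (H2). For every nonstationary $x_0\in\Omega$, the iterates of Algorithm (G) converge with probability one to a global minimizer of $f$.*

The proof rests on the analysis of a cycle that starts at a point $x\in\Omega\setminus\{z\}$ close to some $z\in Z$. Put $A=\nabla^2f(z)$, and take components of vectors in the basis $e_1,\dots,e_n$. Let $h=g(x)$, so that $R=\|h\|$ is comparable to $\|x-z\|$. Let $h'$ be the gradient after Step 3.

The positive constants $c$, $C$ and those in $O(\cdot)$ may depend on $f$, $\Omega$ and the parameters. They do not depend on $x$ or on the random draws. During any bounded number of steps of bounded size, the iterates stay within $O(R)$ of $z$, and each step from a point $y$ obeys

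$$g(y-\alpha g(y))=(I-\alpha A)g(y)+O(R^2). \tag{6}$$

**Lemma 3.1** *Assume (H1) and (H2), and let $x$ be close enough to $z\in Z$. Let $\mathcal I$ be the set of indices of the $m$ largest $|h_i|$. Then $h_j=O(R^{1+3b})$ for $j\notin\mathcal I$. The Ritz pairs can be labelled by $i\in\mathcal I$, and their signs chosen, so that*
$$\theta_i=\lambda_i+O(R^{3b}),\qquad v_i=e_i+O(R^{3b}). \tag{7}$$

*Proof* By (6) and Lemma 2.1,
$$Y=A\Gamma+O(R^2),\qquad \Gamma=\mathrm{diag}(h_i)\,W+O(R^2),\qquad W_{il}=\prod_{r<l}(1-a_r\lambda_i).$$
Column $l$ of $W$ consists of the values of a polynomial of degree $l$ with leading coefficient $\pm a_0\cdots a_{l-1}$. The Vandermonde formula gives $|\det W|\ge c$, so $W$ and $W^{-1}$ are bounded.

We have $R\le s_1\le CR$. By the choice of $m$,
$$s_m\ge R^{1+3b(n-1)}=R^{2-3b}. \tag{8}$$
For $j\notin\mathcal I$, the perturbation inequality for singular values and (8) give
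$$|h_j|\le C(s_{m+1}+R^2)\le CR^{3b}s_m .$$
This proves the first claim.

It also shows that row $j$ of $U=\Gamma V\Sigma^{-1}$ is $O(R^{3b})$ for $j\notin\mathcal I$. The columns of $U$ are orthonormal, so its remaining rows form a matrix within $O(R^{3b})$ of an orthogonal $m\times m$ matrix $U_0$. By (8) again,
$$U^TYV\Sigma^{-1}=U^TAU+O(R^{3b})=U_0^T\,\mathrm{diag}(\lambda_i)_{i\in\mathcal I}\,U_0+O(R^{3b}).$$
Since the $\lambda_i$ are distinct, (7) follows from the perturbation theory of simple eigenvalues. □

The sign of $v$ does not affect (5). Let $S\subset\{i\in\mathcal I:\lambda_i>0\}$ be the set of indices for which a step (5) is accepted.

**Lemma 3.2** *Under the conditions of Lemma 3.1, a step (5) tried for the index $i$ equals $1/\lambda_i+O(R^b)$. Moreover,*
$$|h_i'|\le CR^{1+b}\quad\text{whenever }\lambda_i>0, \tag{9}$$
$$h_i'=-R^{1+2b}\big(\kappa_iu_i+O(R^b)\big)\quad\text{for } i\in S. \tag{10}$$
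*Here $\kappa_i$ is the product of $(1-\lambda_i/\lambda_l)^{-1}$ over all $l\in\mathcal I\setminus S$ with $0<\lambda_l<\lambda_i$.*

*Proof* By (7), $\pi$ is bounded and bounded away from zero. Since $|\gamma|\ge R^{1+b}$, the first claim follows from (5). Thus (6) applies throughout Step 3.

Let $\eta=O(R)$ be the gradient when the index $i$ is treated. By (7), $\eta_i=\gamma+O(R^{1+3b})$. If the step is accepted, the $i$th component becomes
$$(1-\alpha\lambda_i)\eta_i+O(R^2)=(1-\alpha\theta_i)\gamma+O(R^{1+3b})=-\frac{R^{1+2b}u_i}{\pi}+O(R^{1+3b}).$$
Each later accepted step, with index $l$, multiplies it by $1-\lambda_i/\lambda_l+O(R^b)$ and adds $O(R^2)$. This gives (10).

For (9), note that a component which is $O(R^{1+b})$ remains so until the end of Step 3. This covers the indices outside $\mathcal I$. We treat the others by induction in decreasing order of $\lambda_i$. Suppose that $\eta_l=O(R^{1+b})$ whenever $\lambda_l>\lambda_i$.

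If no step is tried for $i$, then $|\gamma|<R^{1+b}$ and we are done. If the step is accepted, the computation above applies. If it is rejected, Taylor's formula and the failure of (3) give
$$\big(2(1-\sigma)\lambda_i-CR^b\big)\|\eta\|^2\le\eta^TA\eta\le\lambda_i\|\eta\|^2+C\sum_{\lambda_l>\lambda_i}\eta_l^2 .$$
Since $\sigma<\frac12$, we obtain $\|\eta\|=O(R^{1+b})$. This completes the induction. □

The next lemma shows that missing components are restored. It is the only place where (4) is used. We need the inequality of Brudnyi and Ganzburg [3]: if $F\ne0$ is a polynomial of degree at most $d$ and $K\subset R^{n+1}$ is a cube, then

$$\mathrm{vol}\{a\in K:|F(a)|\le\delta\max_K|F|\}\le4(n+1)\,\delta^{1/d}\,\mathrm{vol}\,K\quad\text{for all }\delta>0. \tag{11}$$

**Lemma 3.3** *Assume (H1) and (H2), and let $z\in Z'$ and $\varepsilon>0$. There is $c_\varepsilon>0$ such that, for all $x\in\Omega\setminus\{z\}$ close enough to $z$, with probability at least $1-\varepsilon$,*
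$$|h_i'|\ge c_\varepsilon R^{1+2b}\ \ (i\in S),\qquad |h_j'|\ge c_\varepsilon\max\{|h_j|,R^2\}\ \ (j\notin S). \tag{12}$$

*Proof* With probability at least $1-\varepsilon/2$, all $|u_i|$ exceed a positive constant. The first inequality then follows from (10).

For the second, let $T(\eta,\zeta)$ be the vector with components $D^3f(z)[\eta,\zeta,e_j]$. Near $z$, a step of size $\alpha$ changes the gradient $\eta$ into

$$(I-\alpha A)\eta-\alpha T(A^{-1}\eta,\eta)+\tfrac12\alpha^2T(\eta,\eta)+o(\|\eta\|^2), \tag{13}$$

uniformly for bounded $\alpha$.

Fix a set $S_0$ of indices of positive eigenvalues and an index $j\notin S_0$. Put $H=\max\{|h_j|,R^2\}$. Compose the expansions (13) for the steps $a=(a_0,\dots,a_n)$, followed by the steps $1/\lambda_i$, $i\in S_0$, from short to long. Keep the terms of degree at most two in $h$, and call the $j$th component $F(a)$. For fixed $h$, this is a polynomial in $a$ of degree at most $2n+2$. It has the form

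$$F(a)=\chi\big[(P(a)h)_j+Q(a;h)\big]+Q_0(P(a)h), \tag{14}$$

where
$$P(a)=\prod_{l=0}^n(I-a_lA),\qquad \chi=\prod_{i\in S_0}(1-\lambda_j/\lambda_i)\ne0 .$$
Here $Q(a;h)$ is the $j$th component of the quadratic term of the first $n+1$ steps. The quadratic form $Q_0$ depends only on $S_0$ and $j$.

On the event $S=S_0$, the actual steps in Step 3 differ from $1/\lambda_i$ by $O(R^b)$. The linear term in (14) is a multiple of $h_j$, and the other terms are $O(R^2)$. Hence, uniformly on this event,

$$h_j'=F(a)+o(H)\quad\text{as }x\to z. \tag{15}$$

Let $K=[-\Lambda,\Lambda]^{n+1}$, where $\Lambda=\max\{2,\max_l1/|\lambda_l|\}$. We claim that

$$\max_K|F|\ge cH. \tag{16}$$

Since $F(0)=\chi h_j+O(R^2)$, this holds if $|h_j|\ge C_1R^2$ for a large constant $C_1$. Otherwise choose $i$ with $|h_i|\ge R/\sqrt n$. For small $R$ we have $i\ne j$.

Evaluate $F$ at points whose first $n-1$ entries are the numbers $1/\lambda_l$, $l\ne i$. These are only arguments of a polynomial and need not be admissible steps. After these entries, the linear term is $\tau e_i$, where
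$$\tau=h_i\prod_{l\ne i}(1-\lambda_i/\lambda_l),\qquad|\tau|\ge cR.$$
Let the last two entries be $\alpha$ and $\beta$. Exchanging them changes neither $P(a)$ nor the contribution of the quadratic terms created earlier. By (13), the quadratic term that they create has $j$th component
$$\tau^2D^3f(z)[e_i,e_i,e_j]\left[(1-\beta\lambda_j)\Big(\frac{\alpha^2}2-\frac\alpha{\lambda_i}\Big)+(1-\alpha\lambda_i)^2\Big(\frac{\beta^2}2-\frac\beta{\lambda_i}\Big)\right].$$
The bracket equals $-\frac12\lambda_j\alpha^2\beta$ plus a symmetric function of $\alpha$ and $\beta$. Therefore
$$F(\dots,1,2)-F(\dots,2,1)=\chi\tau^2\lambda_j\,D^3f(z)[e_i,e_i,e_j].$$
By (4), this has modulus at least $cR^2$, which proves (16).

By (11), (16) and Lemma 2.1,
$$P(|F(a)|\le\delta H)\le C\delta^{1/(2n+2)}.$$
Choose $\delta$ so that these probabilities, summed over the finitely many pairs $(S_0,j)$, are at most $\varepsilon/2$. Then (15) gives the second inequality in (12). □

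The *reduced process* is Algorithm (G) with Step 4 omitted and with the same random draws. It does not depend on the lengths $\ell$. It agrees with Algorithm (G) until a trial in Step 4 is first accepted. For its cycle $t$, let $u^{(t)}$ be the vector drawn in Step 3, let $\tilde x_t$ be the final point, and put $d_t=-g(\tilde x_t)/\|g(\tilde x_t)\|$.

**Lemma 3.4** *Assume (H1) and (H2). Let $z\in Z'$, fix $t\ge6n$, and let the starting point of the reduced process tend to $z$ in $\Omega\setminus\{z\}$. Then $\tilde x_0,\dots,\tilde x_t\to z$ uniformly in the draws.*

(i) *If $z$ is a local minimizer, then $d_t-u^{(t)}\to0$ in probability.*

(ii) *Otherwise, the distance from $d_t$ to $E_-(z)=\mathrm{span}\{e_i:\lambda_i<0\}$ tends to zero in probability.*

*Proof* The first claim follows because all steps are bounded. Let $R_s$ be the gradient norm at the start of cycle $s$. Given $\varepsilon>0$, apply Lemma 3.3 with $\varepsilon/(t+1)$ to each of the cycles $0,\dots,t$. We work on the event, of probability at least $1-\varepsilon$, on which (12) holds in all of them. Constants may now depend on $\varepsilon$ and $t$, and limits refer to $R_0\to0$.

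(i) Let $\nu_s$ be the smallest modulus of a gradient component at the start of cycle $s$. By (9) and (12),
$$R_{s+1}\le CR_s^{1+b},\qquad \nu_{s+1}\ge c\min\big\{\max\{\nu_s,R_s^2\},\,R_s^{1+2b}\big\}.$$
Call $s$ *balanced* if $\nu_s\ge R_s^{1+2b}$. If none of $0,\dots,3n-1$ is balanced, then
$$cR_0^2\le\nu_{3n}\le R_{3n}\le CR_0^{(1+b)^{3n}}.$$
This is impossible for small $R_0$, since $(1+b)^{3n}>2$.

If $s$ is balanced, then
$$\frac{\nu_{s+1}}{R_{s+1}^{1+b}}\ge\frac{cR_s^{1+2b}}{R_s^{(1+b)^2}}=cR_s^{-b^2}\to\infty,$$
and in particular $s+1$ is balanced. It follows that $\nu_t/R_t^{1+b}\to\infty$.

In cycle $t$, an index $j\notin S$ would satisfy $c\nu_t\le|h_j'|\le CR_t^{1+b}$. Hence $S=\{1,\dots,n\}$. All $\kappa_i$ in (10) are then equal to one, and $d_t=u^{(t)}+O(R_t^b)$.

(ii) Now let $\nu_s$ be the norm of the projection of the gradient onto $E_-(z)$. The indices of negative eigenvalues never belong to $S$. By (6) and (12),
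$$c\max\{\nu_s,R_s^2\}\le\nu_{s+1}\le C\max\{\nu_s,R_s^2\}.$$
By (9), the rest of the gradient at the start of cycle $s+1$ is $O(R_s^{1+b})$.

Call $s$ *good* if $\nu_s\ge R_s^{1+b/2}$. If $s$ is not good, then $R_{s+1}\le CR_s^{1+b/2}$. If none of $0,\dots,6n-1$ is good, we therefore get
$$cR_0^2\le\nu_{6n}\le R_{6n}\le CR_0^{(1+b/2)^{6n}},$$
which is again impossible. If $s$ is good, then $\nu_{s+1}/R_{s+1}\to1$, and so $s+1$ is good. Hence $\nu_{t+1}/R_{t+1}\to1$. □

For $z\in Z'$ we define the *escape probability*

$$p(z)=\begin{cases}P\big(f(z+\ell u)<f(z)\big)&\text{if $z$ is a local minimizer},\\[2pt] \displaystyle\inf_{d\in E_-(z),\ \|d\|=1}P\big(f(z+\ell d)<f(z)\big)&\text{otherwise}.\end{cases} \tag{17}$$

In the first case, $p(z)$ is the success probability of one trial of random search around $z$. It is positive because $\{f<f(z)\}$ is open and nonempty. In the second case, $f(z+\ell d)<f(z)$ for all small $\ell>0$, uniformly in $d$, so again $p(z)>0$. Put
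$$p=\min_{z\in Z'}p(z)>0,$$
with $p=1$ if $Z'$ is empty.

**Lemma 3.5** *Assume (H1) and (H2). Let $z\in Z'$, $N\ge1$ and $\varepsilon>0$. There are $r,\delta>0$ with the following property. Started at any $x\in\Omega$ with $0<\|x-z\|<r$, Algorithm (G) lowers $f$ by at least $\delta$ within $6n+N+1$ cycles, with probability at least $1-(1-p(z))^N-\varepsilon$.*

*Proof* Condition on the reduced process. The trials of Step 4 at the points $\tilde x_t$ are then independent. They satisfy (3) with probabilities
$$\psi_t=P_\ell\big(f(\tilde x_t+\ell d_t)\le f(\tilde x_t)-\sigma\ell\|g(\tilde x_t)\|\big).$$
So the probability that Algorithm (G) accepts no such trial in its first $6n+N$ cycles is

$$E\prod_{t=0}^{6n+N-1}(1-\psi_t). \tag{18}$$

If $\tilde x_t\to z$ and $d_t\to d$, Fatou's lemma gives
$$\liminf\psi_t\ge P_\ell\big(f(z+\ell d)<f(z)\big).$$
Every sequence of starting points tending to $z$ has a subsequence along which the limits in Lemma 3.4 hold almost surely for $6n\le t<6n+N$. We drop the first $6n$ factors in (18) and apply Fatou's lemma again. Since the $u^{(t)}$ are independent, the upper limit of (18) as $x\to z$ is at most $(1-p(z))^N$. Thus (18) is at most $(1-p(z))^N+\varepsilon/2$ when $r$ is small.

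Next choose $r_1>0$ so that, with probability at least $1-\varepsilon/2$, none of the first $6n+N$ lengths is within $2r_1$ of a number $\|z''-z\|$ with $z''\in Z$. Decrease $r$ so that all the points $\tilde x_t$ involved are within $r_1$ of $z$.

On this event, the first point accepted in Step 4 lies in $\Omega$ at distance at least $r_1$ from $Z$. By compactness, its gradient norm is bounded below. The first step of the next cycle then lowers $f$ by a fixed amount $\delta>0$. □

*Proof of Theorem 3.1* As $\Delta\to0$, the set $\{f\le f^*+\Delta\}$ shrinks to the finite set of global minimizers. Near each of them, $f-f^*$ is comparable to $\|g\|^2$. By (9), $\Delta_{t+1}\le C\Delta_t^{1+b}$ when $\Delta_t$ is small. Hence there is $\varepsilon_0\in(0,1)$ such that

$$\Delta_t\le\varepsilon_0\quad\Longrightarrow\quad\Delta_{t+1}\le\Delta_t^{1+b/2}. \tag{19}$$

Let $t_*$ be the first $t$ with $\Delta_t\le\varepsilon_0$.

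Fix $q\in(1-p,1)$. Choose $N$ and then $\varepsilon$ so that, with $J=6n+N+1$,
$$\zeta:=(1-p)^N+\varepsilon<q^J .$$
Take $r$ and $\delta$ from Lemma 3.5, valid for all $z\in Z'$. The points of $\Omega$ with $f\ge f^*+\varepsilon_0$ at distance at least $r$ from $Z'$ form a compact set without stationary points. After decreasing $\delta$, every cycle that starts in this set lowers $f$ by at least $\delta$.

Divide the cycles into consecutive blocks of length $J$. Say that a block *fails* if it starts with $\Delta_t>\varepsilon_0$ and lowers $f$ by less than $\delta$. Given the past, each block fails with probability at most $\zeta$. Since $f$ never increases, at most $K_0=\lfloor(\bar f-f^*)/\delta\rfloor$ blocks can lower it by $\delta$. Consequently, for $i\ge K_0$,
$$P(t_*\ge iJ)\le\binom i{K_0}\zeta^{\,i-K_0}.$$
Since $\zeta<q^J$, we conclude that

$$P(t_*\ge t)\le C_q\,q^t\quad\text{for all }t\ge0, \tag{20}$$

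where $C_q$ does not depend on $x_0$. Thus $t_*$ is finite almost surely, and (19) gives $\sum_t\sqrt{\Delta_t}<\infty$.

It remains to exclude endless jumping between different global minimizers. For large $t$, the moves in Steps 1 and 3 have total length $O(\sqrt{\Delta_t})$. A move in Step 4 joins two points within $O(\sqrt{\Delta_t})$ of global minimizers. It therefore requires $\ell$ to be within $O(\sqrt{\Delta_t})$ of one of finitely many numbers, which has conditional probability $O(\sqrt{\Delta_t})$. By the conditional Borel–Cantelli lemma, there are almost surely only finitely many such moves. Hence $\{x_k\}$ has finite length, and $f=f^*$ at its limit. □

## 4 Convergence rate

The R-linear rate in [20, Theorem 4.1] assumes uniform convexity. For Algorithm (G), an R-linear rate to the global minimum holds in expectation without convexity.

**Theorem 4.1** *Assume (H1) and (H2), and let $q\in(1-p,1)$. There is a constant $C$, depending on $f$, $\Omega$, $q$ and the parameters, such that for every nonstationary $x_0\in\Omega$,*
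$$E\Delta_t\le Cq^t\quad\text{and}\quad E f(x_k)-f^*\le Cq^{k/(2n+2)}\qquad\text{for all }t,k\ge0.$$

*Proof* By (19) and (20),
$$E\Delta_t\le(\bar f-f^*)P(t_*>t)+\sum_{i=0}^tP(t_*=t-i)\,\varepsilon_0^{(1+b/2)^i}\le C_q\,q^t\Big(\bar f-f^*+\sum_{i\ge0}q^{-i}\varepsilon_0^{(1+b/2)^i}\Big).$$
The last series converges, which proves the first bound. The second follows because $f$ is nonincreasing and a cycle has at most $2n+2$ iterations. □

The contribution of a local minimizer to this rate is exact.

**Theorem 4.2** *Assume (H1) and (H2), and let $z\in Z'$ be a local minimizer. If $x_0\in\Omega\setminus\{z\}$ is close enough to $z$, then*
$$\liminf_{t\to\infty}(E\Delta_t)^{1/t}\ge1-p(z).$$
*In particular, $(E\Delta_t)^{1/t}\to1-p$ if $p(z)=p$.*

*Proof* Put $\beta_0=P(\ell>\mathrm{diam}\,\Omega)>0$. Every factor in (18) is at least $\beta_0$, and also $1-p(z)\ge\beta_0$.

The set $\{f=f(z)\}$ is a hypersurface apart from finitely many points, so it has measure zero. Hence
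$$P\big(f(z+\ell u)>f(z)\big)=1-p(z).$$
If $\tilde x_t\to z$ and $d_t\to d$, then $\liminf(1-\psi_t)\ge P_\ell(f(z+\ell d)>f(z))$. By the subsequence argument of Lemma 3.5, for each $N$ there is a neighbourhood $B_N$ of $z$ in which (18) is at least
$$\zeta_N=\tfrac12\beta_0^{6n}(1-p(z))^N .$$

By (9), we can choose $B_N$ so that each cycle of the reduced process maps it into itself. Also by (9), if $x_0$ is close enough to $z$, the reduced process enters any given $B_N$ within a bounded number of cycles. Algorithm (G) does the same with positive probability.

From then on, it accepts no trial in Step 4 during $i(6n+N)$ cycles with probability at least $\zeta_N^i$. On this event $f\ge f(z)>f^*$ throughout. The lower limit in the theorem is therefore at least $\zeta_N^{1/(6n+N)}$. Letting $N\to\infty$ proves the first claim. The second follows from Theorem 4.1. □

*Remark 4.1* At a wrong local minimizer, one cycle is thus asymptotically worth exactly one trial of unrestricted random search. The eigenvalues of the Hessian and the third derivatives in (4) affect the constant $C$, but they do not appear in (17).

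## 5 Limits of the line search

### 5.1 Bounded step sizes

The classical capture theorem (see [2, Section 1.2]) does not need monotonicity. We include the short argument.

**Proposition 5.1** *Let $f\in C^2$, let $z$ be a stationary point with positive definite Hessian, and let $K>0$. For every small enough ball $B$ about $z$, there is a neighbourhood of $z$ such that every sequence starting in it with*
$$f_k\le f_0,\qquad\|x_{k+1}-x_k\|\le K\|g_k\|\quad\text{for all }k \tag{21}$$
*stays in $B$ and satisfies $f_k\ge f(z)$.*

*Proof* Let $B$ have radius $r$, and let $f$ be uniformly convex on $B$. If $x_0$ is close enough to $z$, every $x\in B$ with $f(x)\le f_0$ satisfies $\|x-z\|<r/2$ and $K\|g(x)\|<r/2$. The claim follows by induction. □

The convergence theory of [20] assumes $L_k\ge u_0>0$. Then (21) holds with $K=1/u_0$, for every memory $M$ and every descent direction. Memory may help a run that starts elsewhere, but it cannot release a run that starts close to $z$. Unbounded step sizes, such as those of Step 4, are therefore necessary for Theorem 3.1 under any of the tests (a)–(c).

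### 5.2 Degenerate functions

Assumption (H2) cannot simply be dropped, whatever the line search.

**Proposition 5.2** *Let $A$ be symmetric positive definite. There is a smooth function with bounded level sets and $f^*<0$, equal to $\frac12x^TAx$ near the origin, with the following property. From every point of a certain hyperplane, every sequence (2) has $f_k\ge0$ for all $k$. If $A$ has a multiple eigenvalue, the function can be chosen so that this holds on a nonempty open cone of starting points.*

*Proof* Let $e_1,e_2$ be orthonormal eigenvectors of $A$, with the same eigenvalue if possible. Put $f(x)=\frac12x^TAx-\phi(x)$. Here $\phi\ge0$ is smooth, is supported in the ball of radius $\frac12$ about $e_2$, and is large at $e_2$.

For $|\kappa|<1$, the hyperplane $H_\kappa=\{x:e_2^Tx=\kappa e_1^Tx\}$ is at distance more than $1/\sqrt2$ from $e_2$. Hence $f\ge0$ and $g(x)=Ax$ on $H_\kappa$. The hyperplane $H_0$ is invariant under $A$, and so under (2). If the two eigenvalues are equal, the same is true of every $H_\kappa$. □

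### 5.3 Arithmetic and dimension

Algorithm (G) shows what (2) and (3) permit, and we do not propose it as a practical solver. While it waits at a local minimizer, the gradient decreases doubly exponentially by (9), so fixed precision is soon exhausted. Moreover, $p$ can be exponentially small in $n$. Exponential dependence on the dimension is unavoidable in the worst case for general global minimization [18].

## 6 Conclusion

We constructed a monotone Armijo line search for the steepest descent method. Under (H1), the generic condition (H2), and exact arithmetic, it converges almost surely to a global minimizer from every nonstationary point of the level set. The convergence is R-linear in expectation. For this guarantee, nonmonotone acceptance is unnecessary, while unbounded step sizes are necessary.

Two questions are left open. The first is whether (4) can be omitted if convergence is required only for almost every starting point. The second is how slowly the working precision can grow while the same guarantee is kept.
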